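# SINGULAR VALUES AND THE SUPERLINEAR CONVERGENCE OF IDEAL GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=\lambda I+K$ be an invertible operator on a complex Hilbert space, with $\lambda\ne0$ and $K$ compact. It is proved that the bounds of Moret and Blechta for the $n$th GMRES residual, given by products of singular values, hold in the operator norm with no additional constant. Thus one polynomial satisfies them for all right-hand sides. The bound in terms of $I-\lambda A^{-1}$, whenever it is less than one, is attained for any prescribed positive singular values tending to zero.

**Key words.** GMRES method, ideal GMRES, compact operators, singular values, Chebyshev polynomials of operators, dilations

**AMS subject classifications.** 65F10, 47A20, 47B06

## 1. Introduction.

When $A=\lambda I+K$ is invertible, with $\lambda\neq0$ and $K$ compact, the speed at which Krylov subspace methods solve $Au=f$ can be estimated through singular values $\sigma_j$. An early result of this kind is that of Winther [23] for conjugate gradients. For the GMRES method [20], started from zero, Moret [15] proved that the residuals $r_n$ converge q-superlinearly and that

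$$\|r_n\|\le\Big[\prod_{1\le j\le n}\sigma_j(K)\,\sigma_j(A^{-1})\Big]\|f\| \tag{1.1}$$

(see also [4] for the underlying geometry). Blechta [1, Lemma 4.3] refined the argument and obtained, for every bounded invertible $A$ and every $\mu\in\mathbb C$,

$$\|r_n\|\le\Big[\prod_{1\le j\le n}\sigma_j(I-\mu A^{-1})\Big]\|f\|. \tag{1.2}$$

In both estimates the residual polynomial depends on $f$. The best reduction that one polynomial can guarantee for all $f$ is the *ideal GMRES* value of Greenbaum and Trefethen [8],

$$\rho_n(A)=\min\{\|q(A)\|:\ \deg q\le n,\ q(0)=1\}.$$

Clearly $\|r_n\|\le\rho_n(A)\|f\|$. However, $\rho_n(A)$ can exceed the largest relative residual [5], even by an arbitrarily large factor [22], so (1.1) and (1.2) do not by themselves bound it. The corresponding question for the field of values bounds was answered by Liesen and Tichý [14]. Superlinear estimates in the operator norm are due to Nevanlinna [16, Chap. 5], [17] and to Hyvönen and Nevanlinna [12]; see also [18]. They rest on the growth of the resolvent, and we know of none that reaches the products above.

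Here we prove that both products are upper bounds for $\rho_n(A)$, and that $\rho_n(A)$ itself converges q-superlinearly when $K$ is compact. The main step is an inequality valid for every bounded operator $T$ on a complex Hilbert space. Its simplest case says that some monic polynomial $\varphi$ of degree $n$ satisfies

$$\|\varphi(T)\|\le\sigma_1(T)\cdots\sigma_n(T). \tag{1.3}$$

We also lower the right-hand side of (1.1), strictly so when it is nonzero and the space is infinite-dimensional. Finally, we show that the right-hand side of (1.2) with $\mu=\lambda$, when less than $\|f\|$, cannot be lowered in terms of the same singular values.

## 2. Superlinear convergence results for ideal GMRES.

Throughout, $H$ is a complex Hilbert space and all operators are linear and bounded. We put

$$\sigma_j(T)=\inf\{\|T-R\|:\operatorname{rank}R<j\},\qquad \pi_n(T)=\prod_{1\le j\le n}\sigma_j(T),\qquad \pi_0(T)=1.$$

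For compact $T$ the $\sigma_j(T)$ are the singular values. Let $\mathcal M_n$ be the set of monic polynomials of degree $n$, and $\mathcal Q_n$ the set of polynomials $q$ of degree at most $n$ with $q(0)=1$. The orthogonal sum of $m$ copies of $H$ is written $H^m$. For $F=(f_1,\dots,f_m)\in H^m$ and a polynomial $g$, we put $g(T)F=(g(T)f_1,\dots,g(T)f_m)$ and

$$c_n(T,F)=\min_{\varphi\in\mathcal M_n}\|\varphi(T)F\|.$$

If $F,TF,\dots,T^nF$ are linearly dependent, then $c_n(T,F)=0$. Indeed, a monic polynomial of degree at most $n$ then annihilates $F$, and it can be multiplied by a power of $z$. Finally, $V(x_1,\dots,x_n)$ is the square root of the Gram determinant of $x_1,\dots,x_n$.

LEMMA 1. *For all $x_1,\dots,x_n\in H$,*

$$V(Tx_1,\dots,Tx_n)\le\pi_n(T)\,V(x_1,\dots,x_n).$$

*Proof.* We may assume that the $Tx_j$ are linearly independent. Let $\{g_j\}$ and $\{h_i\}$ be orthonormal bases of the spans of the $x_j$ and of the $Tx_j$. The quotient of the two volumes is $|\det[\langle Tg_j,h_i\rangle]|$, which is at most $\pi_n(T)$ by [19, Lemma 2.11.13]. ∎

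The next lemma is the determinant argument of [15] and [1], in the form that we need.

LEMMA 2. *For $f\in H$ and $q\in\mathcal Q_n$, we have $c_n(T,f)\le\pi_n(T)\|q(T)f\|$.*

*Proof.* We may assume that $n\ge1$ and that $f,\dots,T^nf$ are linearly independent. Computing their volume as base times height in two ways, we get

$$c_n(T,f)\,V(f,\dots,T^{n-1}f)=\operatorname{dist}\big(f,\operatorname{span}\{Tf,\dots,T^nf\}\big)\,V(Tf,\dots,T^nf).$$

The distance is at most $\|q(T)f\|$, and Lemma 1 completes the proof. ∎

We want the same inequality for $F\in H^m$, with a constant independent of $m$. Applying Lemma 2 to $T\oplus\cdots\oplus T$ repeats each singular value $m$ times, and restricting to the subspace generated by $F$ does not remove the loss. For example, let $Te_1=\varepsilon e_2$, $Te_2=\varepsilon e_3$, $Te_3=e_4$, $Te_4=0$ on $\mathbb C^4$, with $0<\varepsilon<1$, and let $F=(e_1,e_3)$. Then $\pi_2(T)=\varepsilon$, while the restriction has the singular values $1$ and $\sqrt{(1+\varepsilon^2)/2}$. Restriction does work for operators which shorten no vector.

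LEMMA 3. *Let $\dim H<\infty$ and $\|Sx\|\ge\|x\|$ for all $x\in H$. Then, for every $F\in H^m$ and $q\in\mathcal Q_n$,*

$$c_n(S,F)\le|\det S|\;\|q(S)F\|.$$

*Proof.* Let $M=\operatorname{span}\{S^kF:k\ge0\}$ and $d=\dim M$. If $d\le n$, the left-hand side vanishes. Otherwise, let $S_M$ be the restriction of $S\oplus\cdots\oplus S$ to $M$. Its $d$ singular values are all at least $1$, so

$$\pi_n(S_M)\le\pi_d(S_M)=|\det S_M|.$$

Since $S_M$ has the cyclic vector $F$, its characteristic polynomial equals its minimal polynomial. It therefore divides the characteristic polynomial of $S$, which annihilates $S_M$. All eigenvalues of $S$ have modulus at least $1$, hence $|\det S_M|\le|\det S|$. Now apply Lemma 2 to $S_M$ and $F$. ∎

We reduce the general case to Lemma 3 by means of the unitary dilations of Halmos [9] and Egerváry [3]. For $\dim H<\infty$ we put

$$\Delta(T)=\prod_{j\ge1}\max\{1,\sigma_j(T)\}.$$

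The logarithm of this number is Nevanlinna's total logarithmic size of $T$ [17].

LEMMA 4. *Let $\dim H<\infty$, $F\in H^m$ and $\varepsilon>0$, and let $q\in\mathcal Q_n$ have no zeros in $|z|\le1$. Then there are a finite-dimensional Hilbert space $\hat H$, an operator $S$ on $\hat H$, and $\hat F\in\hat H^m$ such that $\|Sv\|\ge\|v\|$ for all $v\in\hat H$ and*

$$|\det S|=\Delta(T),\qquad c_n(S,\hat F)\ge c_n(T,F),\qquad \|q(S)\hat F\|\le\|q(T)F\|+\varepsilon.$$

*Proof.* Let $G$ be obtained from $(T^*T)^{1/2}$ by raising to $1$ every eigenvalue smaller than $1$. Then $G\ge I$, $\det G=\Delta(T)$, and $C=TG^{-1}$ is a contraction. Put $D=(I-C^*C)^{1/2}$ and $D_*=(I-CC^*)^{1/2}$. Since $CD=D_*C$, the operator

$$\begin{pmatrix}C&D_*\\ D&-C^*\end{pmatrix}$$

is unitary. For an integer $L>n$, to be chosen below, define $S$ on $\hat H=H^{L+1}$ by

$$S(x,y_1,\dots,y_L)=(CGx+D_*y_L,\ DGx-C^*y_L,\ y_1,\dots,y_{L-1}).$$

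This is $G\oplus I\oplus\cdots\oplus I$ followed by a unitary operator. Hence $\|Sv\|\ge\|v\|$ and $|\det S|=\Delta(T)$.

Identify $(y_1,\dots,y_L)$ with the $H$-valued polynomial $y(z)=\sum_i y_iz^{i-1}$, so that its norm is the root mean square of $\|y(z)\|$ on $|z|=1$. If $\deg y<L-1$, then $S(x,y)=(Tx,\,DGx+zy)$. By induction, if $\deg y<L-n$ and $k\le n$, then

$$S^k(x,y)=\Big(T^kx,\ \sum_{0\le i<k}z^iDGT^{k-1-i}x+z^ky\Big).$$

Thus, for $\deg y<L-n$ and every polynomial $g$ of degree at most $n$,

$$g(S)(x,y)=(g(T)x,\ w_{g,x}+gy), \tag{2.1}$$

where the polynomial $w_{g,x}$ depends neither on $y$ nor on $L$.

For each component $f_i$ of $F$, the function $-w_{q,f_i}/q$ is analytic in a neighborhood of the closed unit disc. Hence one of its Taylor polynomials, $y^{(i)}$, satisfies $\|w_{q,f_i}+qy^{(i)}\|\le\varepsilon/\sqrt m$. Choose $L>n$ so large that $\deg y^{(i)}<L-n$ for all $i$, and let $\hat F$ have the components $(f_i,y^{(i)})$. By (2.1), $\|\varphi(S)\hat F\|\ge\|\varphi(T)F\|$ for every $\varphi\in\mathcal M_n$, and $\|q(S)\hat F\|^2\le\|q(T)F\|^2+\varepsilon^2$. ∎

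LEMMA 5. *For every operator $T$ on $H$, all $m,n\ge1$, $F\in H^m$ and $q\in\mathcal Q_n$,*

$$c_n(T,F)\le\pi_n(T)\,\|q(T)F\|.$$

*Proof.* Compress $T$ to the span of the vectors $T^kf_i$, $0\le k\le n$, $1\le i\le m$. This does not increase any $\sigma_j(T)$, and it leaves $g(T)F$ unchanged for $\deg g\le n$. So we may assume that $\dim H<\infty$. We first show that

$$c_n(T,F)\le\Delta(T)\,\|q(T)F\|. \tag{2.2}$$

Let $\zeta_1,\dots,\zeta_k$ be the zeros of $q$ in $|z|\le1$, counted with multiplicity. Write $q=q_1q_2$ with $q_1(z)=\prod_i(1-z/\zeta_i)$ and $q_2\in\mathcal Q_{n-k}$, and put $F'=q_1(T)F$. If $\varphi\in\mathcal M_{n-k}$, then $\big(\prod_i(-\zeta_i)\big)q_1\varphi\in\mathcal M_n$. As $|\zeta_i|\le1$, this gives $c_n(T,F)\le c_{n-k}(T,F')$. Lemma 4, applied to $F'$ and $q_2$, and then Lemma 3 yield

$$c_{n-k}(T,F')\le\Delta(T)\big(\|q_2(T)F'\|+\varepsilon\big)$$

for every $\varepsilon>0$. Since $q_2(T)F'=q(T)F$, (2.2) follows.

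Now take $\tau>\sigma_n(T)$ and apply (2.2) to the operator $T/\tau$ and the polynomial $q(\tau z)$. The factors of $\Delta(T/\tau)$ with $j\ge n$ equal $1$, so

$$c_n(T,F)=\tau^nc_n(T/\tau,F)\le\Big[\prod_{1\le j\le n}\max\{\tau,\sigma_j(T)\}\Big]\|q(T)F\|.$$

It remains to let $\tau$ decrease to $\sigma_n(T)$. ∎

The passage from finitely many vectors to all vectors uses the convex duality familiar from best approximation in the spectral norm (cf. [6]).

THEOREM 1. *Let $T$ be a bounded operator on a complex Hilbert space $H$, and let $n\ge1$. For every $q\in\mathcal Q_n$ there is $\varphi\in\mathcal M_n$ such that*

$$\|\varphi(T)x\|\le\pi_n(T)\,\|q(T)x\|\qquad\text{for all }x\in H.$$

*In particular, with $q=1$, (1.3) holds.*

*Proof.* If a nonzero polynomial of degree less than $n$ annihilates $T$, we can choose $\varphi$ with $\varphi(T)=0$. Otherwise, since the polynomials $g$ of degree less than $n$ form a finite-dimensional space, there is a finite set $X_0\subset H$ such that $\max_{x\in X_0}\|g(T)x\|$ is a norm on that space. For $x\in H$, put

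$$h_x(\varphi)=\|\varphi(T)x\|^2-\pi_n(T)^2\|q(T)x\|^2 .$$

This is a smooth convex function on $\mathcal M_n$, regarded as a real affine space.

Let $X\supset X_0$ be finite. The function $h=\max_{x\in X}h_x$ has compact sublevel sets, so it attains its minimum at some $\varphi_*$. Consider those $x\in X$ for which $h_x(\varphi_*)=h(\varphi_*)$. Some convex combination $\sum\alpha_x\nabla h_x(\varphi_*)$ of their gradients vanishes. If not, separation would give a direction in which all these $h_x$, and hence $h$, decrease. Therefore $\varphi_*$ minimizes the convex function $\sum\alpha_xh_x$. Let $F$ have the components $\sqrt{\alpha_x}\,x$. Lemma 5 gives

$$h(\varphi_*)=\min_{\varphi\in\mathcal M_n}\sum\alpha_xh_x(\varphi)=c_n(T,F)^2-\pi_n(T)^2\|q(T)F\|^2\le0.$$

Thus the sets $\{\varphi:h_x(\varphi)\le0\text{ for all }x\in X\}$, with $X\supset X_0$ finite, are nonempty and compact. They are closed under finite intersections, so they have a common point. ∎

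Two more lemmas are needed for GMRES. We write $a_+=\max\{a,0\}$.

LEMMA 6. *Let $A=\lambda I+K$ be invertible, with $K$ compact, and let $0\le t<1$. Then*

$$\pi_n\big(I-(1-t)\lambda A^{-1}\big)^2\le\prod_{1\le j\le n}\Big[t+(1-t)\,\sigma_j(A^{-1})^2\big(\sigma_j(K)^2-t|\lambda|^2\big)_+\Big].$$

*Proof.* Put $E_t=I-(1-t)\lambda A^{-1}=(K+t\lambda I)A^{-1}$. Let $B$ be the square root of the positive part of $K^*K-t|\lambda|^2I$. It is compact, and $\sigma_j(B)^2=(\sigma_j(K)^2-t|\lambda|^2)_+$. Expanding the squares, we find

$$\|(K+t\lambda I)x\|^2-t\|Ax\|^2=(1-t)\big(\|Kx\|^2-t|\lambda|^2\|x\|^2\big)\le(1-t)\|Bx\|^2 .$$

Hence $\|E_ty\|^2\le t\|y\|^2+(1-t)\|BA^{-1}y\|^2$ for all $y$. Taking $y$ orthogonal to the first $j-1$ right singular vectors of $BA^{-1}$, we obtain

$$\sigma_j(E_t)^2\le t+(1-t)\,\sigma_j(BA^{-1})^2 .$$

Lemma 1, applied twice to the first $k$ of these singular vectors, gives $\pi_k(BA^{-1})\le\pi_k(B)\pi_k(A^{-1})$ for every $k$. This settles the case $t=0$.

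For $t>0$ we use the following majorization inequality [21, Chap. 1]. Let $\{a_j\}$ and $\{b_j\}$ be nonnegative and nonincreasing, with $a_1\cdots a_k\le b_1\cdots b_k$ for $k\le n$. Let $\omega$ be continuous and increasing on $[0,\infty)$, with $\omega(e^s)$ convex in $s$. Then $\sum_{j\le n}\omega(a_j)\le\sum_{j\le n}\omega(b_j)$. The choice $a_j=\sigma_j(BA^{-1})$, $b_j=\sigma_j(B)\sigma_j(A^{-1})$ and $\omega(a)=\log(t+(1-t)a^2)$ gives the assertion. ∎

LEMMA 7 (Bonsall [2]). *If $E$ is compact, the set $\{EX:\ XE=EX,\ \|X\|\le1\}$ is relatively compact in the operator norm.*

*Proof.* Given $\varepsilon>0$, choose an orthogonal projection $P$ of finite rank with $\|(I-P)E\|+\|E(I-P)\|\le\varepsilon$. Then

$$EX-PEXP=(I-P)EX+PXE(I-P)$$

has norm at most $\varepsilon$. The operators $PEXP$ form a bounded subset of a finite-dimensional space, so the given set is totally bounded. ∎

THEOREM 2. *Let $A$ be a bounded invertible operator on a complex Hilbert space. For every $\mu\ne0$ and $n\ge1$,*

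$$\rho_n(A)\le\prod_{1\le j\le n}\sigma_j(I-\mu A^{-1}). \tag{2.3}$$

*Suppose in addition that $K=A-\lambda I$ is compact for some $\lambda\ne0$, and put $E=I-\lambda A^{-1}$. Then the following hold.*

(i) *For every $n\ge1$ and $0\le t<1$,*

$$\rho_n(A)\le\prod_{1\le j\le n}\Big[t+(1-t)\,\sigma_j(A^{-1})^2\big(\sigma_j(K)^2-t|\lambda|^2\big)_+\Big]^{1/2}. \tag{2.4}$$

*For $t=0$ the right-hand side is the product in (1.1).*

(ii) *There are numbers $\delta_n\to0$ such that $\rho_{n+1}(A)\le\delta_n\,\rho_n(A)$.*

(iii) *If $\sum_j\sigma_j(K)^p<\infty$ for some $p>0$, then $\rho_n(A)^{1/n}=o(n^{-1/p})$ and*

$$\sum_{n\ge1}\rho_n(A)^{p/n}\le e\sum_{j\ge1}\sigma_j(E)^p<\infty. \tag{2.5}$$

*Proof.* Apply Theorem 1 to $T=I-\mu A^{-1}$ and $q(z)=(1-z)^n$. Since $q(T)=\mu^nA^{-n}$ is invertible, we obtain $\varphi\in\mathcal M_n$ with $\|\varphi(T)q(T)^{-1}\|\le\pi_n(T)$. But

$$\varphi(T)q(T)^{-1}=g(A),\qquad g(z)=(z/\mu)^n\varphi(1-\mu/z),$$

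and $g$ is a polynomial of degree at most $n$ with $g(0)=(-1)^n$. This proves (2.3). Taking $\mu=(1-t)\lambda$ and using Lemma 6, we get (i).

To prove (ii), let $\mathcal A_n=\operatorname{span}\{I,A,\dots,A^n\}$, and let $\mathcal A$ be the norm closure of the union of these spaces. Let $q_n\in\mathcal Q_n$ attain $\rho_n(A)$. As $E=KA^{-1}$ is compact, (2.3) shows that $\rho_n(A)\to0$. The operators $A^{-1}(I-q_n(A))$ are polynomials in $A$ and converge to $A^{-1}$. Hence $E\in\mathcal A$. By Lemma 7, the set $\{EX:X\in\mathcal A,\ \|X\|\le1\}$ is a relatively compact subset of $\mathcal A$, and so

$$\eta_n=\sup\{\operatorname{dist}(EX,\mathcal A_n):X\in\mathcal A,\ \|X\|\le1\}\to0 .$$

Choose a polynomial $g_n$ of degree at most $n$ with $\|Eq_n(A)-g_n(A)\|\le\eta_n\rho_n(A)$. The polynomial $\tilde q(z)=(1-z/\lambda)q_n(z)+zg_n(z)/\lambda$ belongs to $\mathcal Q_{n+1}$. Since $AE=A-\lambda I$,

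$$\tilde q(A)=\lambda^{-1}A\big(g_n(A)-Eq_n(A)\big).$$

Thus (ii) holds with $\delta_n=\eta_n\|A\|/|\lambda|$.

For (iii), note that $\sigma_j(E)\le\|A^{-1}\|\sigma_j(K)$, and put $b_n=\pi_n(E)^{p/n}$. Carleman's inequality [10, Theorem 334] states that $\sum_n(a_1\cdots a_n)^{1/n}\le e\sum_ja_j$ for $a_j\ge0$. It gives $\sum_n b_n\le e\sum_j\sigma_j(E)^p$. The sequence $\{b_n\}$ is nonincreasing and summable, so $nb_n\to0$. Both assertions now follow from $\rho_n(A)^{p/n}\le b_n$. ∎

Let us compare (2.4) with (1.1) when $\dim H=\infty$. Put $a=|\lambda|\sigma_j(A^{-1})$ and $s=\sigma_j(K)/|\lambda|$. Then $a\ge1$, because $\lambda A^{-1}$ is a compact perturbation of $I$. For $t\le s^2$, the $j$th bracket in (2.4) equals

$$a^2s^2-t\,[\,a^2(1+s^2-t)-1\,].$$

Hence, if $0<t<\min\{1,\sigma_n(K)^2/|\lambda|^2\}$, every factor in (2.4) is strictly smaller than the corresponding factor in (1.1).

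The gain can be unbounded. Take $\lambda=1$, $K=-\operatorname{diag}((j+1)^{-\beta})$ with $0<\beta<1$, and $t=\sigma_n(K)^2$. Then $a=1/(1-s)$, and the bracket is at most $a^2s^2(1-t/s)$. So (2.4) improves (1.1) by a factor of at least $\exp(cn^{1-\beta})$, with $c=c(\beta)>0$. For a single right-hand side, this gain could also be drawn from (1.2) and Lemma 6.

For several right-hand sides, (2.3) improves on (1.2) for the computed residuals as well. Global GMRES [13] is GMRES applied to $A\oplus\cdots\oplus A$ on $H^m$, and this operator has the same $\rho_n$ as $A$. With $\mu=\lambda$, the bounds for the relative residual are

$$\prod_{1\le j\le n}\sigma_{\lceil j/m\rceil}(E)\quad\text{from (1.2)},\qquad \prod_{1\le j\le n}\sigma_j(E)\quad\text{from (2.3)}.$$

If $\sigma_j(E)=\theta^j$ with $0<\theta<1$, and $m$ divides $n$, these are $\theta^{n(n+m)/(2m)}$ and $\theta^{n(n+1)/2}$, respectively.

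We finish with the sharpness of (2.3). Since $\rho_n(A)\le1$, only products less than one are of interest. The construction prescribes the residual norms, in the spirit of [7].

THEOREM 3. *Let $\lambda\neq0$, let $s_1\ge s_2\ge\cdots>0$ tend to zero, and suppose that $s_1\cdots s_n<1$. Then there are an invertible operator $A$ on $\ell^2$ and a unit vector $f$ such that $A-\lambda I$ is compact, $\sigma_j(I-\lambda A^{-1})=s_j$ for all $j$, and*

$$\|r_n\|=\rho_n(A)=s_1\cdots s_n .$$

*If $s_1<1$, the same $A$ and $f$ can be used for all $n$.*

*Proof.* By scaling, we may take $\lambda=1$. Let $\{e_j\}$ be the standard basis, $W_j=\operatorname{span}\{e_1,\dots,e_j\}$, and $f=v_0=e_1$. Given $\theta_j\in(0,1)$, put $\gamma_j=(1-\theta_j^2)^{1/2}$ and

$$w_j=\gamma_jv_{j-1}+\theta_je_{j+1},\qquad v_j=\theta_jv_{j-1}-\gamma_je_{j+1}.$$

Then $w_1,\dots,w_n,v_n$ is an orthonormal basis of $W_{n+1}$, and $\langle f,v_n\rangle=\theta_1\cdots\theta_n$.

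Suppose that $A$ is invertible and that $A^{-1}w_j\in W_j$ for $j\le n$. Counting dimensions, we see that $AW_j=\operatorname{span}\{w_1,\dots,w_j\}\subset W_{j+1}$ for $j\le n$. So the $n$th Krylov subspace lies in $W_n$, and

$$\|r_n\|\ge\operatorname{dist}(f,AW_n)=\theta_1\cdots\theta_n .$$

In view of (2.3), it is enough to find such an $A=(I-E)^{-1}$, with $\sigma_j(E)=s_j$ and $\theta_1\cdots\theta_n=s_1\cdots s_n$. The operator $A-I=AE$ is then compact.

If $s_1<1$, take $\theta_j=s_j$ and $Ew_j=s_je_{j+1}$ for all $j$, with $E=0$ on the orthogonal complement of the $w_j$. Then $\|E\|<1$ and $(I-E)w_j=\gamma_jv_{j-1}\in W_j$ for all $j$, as required.

In general, take $\theta_j=\theta=(s_1\cdots s_n)^{1/n}$ and $\gamma=(1-\theta^2)^{1/2}$. We have $\theta^k\le s_1\cdots s_k$ for $k\le n$, with equality for $k=n$. By Horn's converse to Weyl's inequalities [11], these conditions ensure that some $n\times n$ matrix $R$ has the singular values $s_1,\dots,s_n$ and all eigenvalues equal to $\theta$. After a unitary similarity $R$ is upper triangular, and after a further diagonal one $R_{j-1,j}\ge0$ for $2\le j\le n$. Define

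$$Ew_j=\sum_{i\le j}R_{ij}e_{i+1}\quad(j\le n),\qquad Ev_n=0,\qquad Ee_{j+1}=-s_je_{j+1}\quad(j>n).$$

Then $\sigma_j(E)=s_j$ for all $j$. For $j\le n$,

$$(I-E)w_j=\gamma v_{j-1}-\sum_{i<j}R_{ij}e_{i+1}\in W_j .$$

The coefficient of $e_j$ in this vector is $\gamma$ if $j=1$, and $-\gamma^2-R_{j-1,j}$ if $j>1$. The coefficient of $e_{n+1}$ in $(I-E)v_n=v_n$ is $-\gamma$. None of these vanishes, so $I-E$ is invertible on $W_{n+1}$. On $W_{n+1}^\perp$ it is diagonal with entries $1+s_j$. Hence $A=(I-E)^{-1}$ exists and has the required properties. ∎
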